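# Mixtures of $g$-Priors for Analysis of Variance Models When the Design Is Chosen in Hindsight

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the Bayes factor of the full model against the null model in balanced $d$-way analysis of variance (ANOVA) with normal errors. A fixed proper hyper-prior $\pi$ is placed on $\theta=g/r$, where $r$ is the number of observations per tested parameter. Levels and replicates are ordered in advance, but the analyst may decide how many of each to keep after seeing the data. Under the null model, the Bayes factor tends to zero almost surely over all these designs if and only if $\{\log(1/\theta)\log\log(1/\theta)\}^d$ is $\pi$-integrable near zero. Otherwise it is almost surely unbounded. For Pearson type VI hyper-priors we find the exact order, as $c\to\infty$, of the null probability that some design gives a Bayes factor of at least $c$. For every $\pi$ this probability exceeds the sequential bound $1/c$ by a factor of order at least $(\log\log c)^d$, and this order is attained.

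**Keywords:** ANOVA models, Bayes factor, strong consistency, integral test, Ville's inequality, Zellner's $g$-prior.

## 1 Introduction

An ANOVA experiment can grow in several directions, since one may add replicates or add levels of any factor. Its size is therefore a vector. Suppose that there are $d\ge1$ factors, and consider an infinite array of independent observations

$$Y_{i_1\cdots i_dj}\sim N(\mu_{i_1\cdots i_d},\sigma^2),$$

with unknown means and variance. The *design* $t=(a_1,\dots,a_d,m)$, all of whose entries are at least 2, keeps the first $a_i$ levels of factor $i$ and the first $m$ replicates in each cell. It has $N=a_1\cdots a_d$ cells and $n=Nm$ observations. We compare the null model $M_1$, in which all cell means are equal, with the full model $M_F$, which has $k=N-1$ further parameters.

Consistency of Bayes factors as $k$ grows has been studied by Berger et al. (2003), Moreno et al. (2010), Maruyama (2012), Wang and Maruyama (2016) and Moreno et al. (2025), among others. Many default priors have an inconsistency region when $k$ is proportional to $n$. Wang (2017) removed this region by placing the hyper-prior on $g/r$, with $r=n/k$. One Bayes factor is then consistent whether the experiment grows through levels or through replicates.

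That result concerns a sequence of designs fixed beforehand. Since the procedure is meant for every direction of growth, it is natural to ask whether it works for all of them at once.

**Question 1:** For which hyper-priors do all sufficiently large designs, cut from the same data, support the true model?

**Question 2:** If $M_1$ is true, how likely is it that some design gives strong evidence against it?

Along a single increasing sequence of samples, much is known. A Bayes factor with a fixed prior and a simple null is a nonnegative martingale, so it reaches $c$ with null probability at most $1/c$ (Ville, 1939; Robbins, 1970). The same holds with invariant nuisance parameters (Lai, 1976; Hendriksen et al., 2021). Chatterjee et al. (2020) study almost sure limits along one sequence.

Designs, however, are only partially ordered, and martingales with several indices need not obey Ville's inequality or converge (Cairoli, 1970). The closest results that we know concern multi-indexed sums: the logarithmic moment condition of Smythe (1973), the law of the iterated logarithm of Wichura (1973), and the boundary crossing approximations and integral tests of Chan and Lai (2006). They do not answer either question. An arbitrary prior defines its boundary only implicitly, and Question 2 involves large deviations of $F$ statistics, beyond the range of normal approximation.

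We answer Question 1 by an integral test on the hyper-prior, which needs no regularity assumption. We answer Question 2, up to constant factors, for the whole Pearson type VI family of Wang (2017), and we find the best order that any fixed hyper-prior on $g/r$ can achieve.

Section 2 rewrites the testing problem as a location problem, and Section 3 introduces the hyper-priors. The results are stated in Section 4 and discussed in Section 5. The longer proofs are in the appendices.

## 2 Model reparameterization

We write $x\lesssim y$ if $x\le Cy$, and $x\asymp y$ if also $y\lesssim x$. The positive constants $C$ and $\eta$ may change from line to line. They depend only on $d$, the hyper-prior, and quantities declared fixed, such as $K$. The subscript $t$ is often dropped.

Put $f=n-N$ and $\rho=k/(n-1)$. Then $\rho\le1/2$, $r=m(1+1/k)$ and $1\le\rho r\le2$. Let $Q$ and $S$ be the between-cell and within-cell sums of squares, and let

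$$R^2=\frac{Q}{Q+S},\qquad F=\frac{Q/k}{S/f},\qquad U=\log F .$$

With the right-Haar prior on the grand mean and $\sigma$, the Bayes factor under Zellner's $g$-prior is (Liang et al., 2008)

$$\Lambda_t(g)=(1+g)^{f/2}\{1+g(1-R^2)\}^{-(n-1)/2}.$$

On Fisher's logarithmic scale, $\log(1+g)$ is a location parameter. Indeed, define

$$\psi_t(u)=\frac{n-1}{2}\log(1-\rho+\rho e^u)-\frac{ku}{2}.$$

Under $M_1$, $U$ has density $\varphi(u)=\varphi(0)e^{-\psi(u)}$, and substitution gives

$$\Lambda_t(g)=\exp\{\psi(U)-\psi(U-v)\},\qquad v=\log(1+g).\tag{1}$$

**Lemma 1.** *Fix $K$, and write $g=e^u-1$.*

(a) *The function $\psi$ is convex, $\psi(0)=0$, and*

$$\psi'(u)=\frac{k(1-\rho)g}{2(1+\rho g)}.\tag{2}$$

*Moreover $\psi(u)\gtrsim k\min(u^2,|u|)$, $\psi(u)\le8$ for $|u|\le2/\sqrt k$, and $\varphi(0)\asymp\sqrt k$.*

(b) *For $0<g\le Kr$, we have $\psi'(u)\asymp kg$ and $\psi(u)\asymp kg^2/(1+g)$. Both upper bounds hold for all $g>0$.*

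(c) *Under $M_1$, $P(U\ge u)\le\varphi(u)/\psi'(u)$ for $u>0$. If also $g\le Kr$ and $\psi(u)\ge1$, then $P(U\ge u)\asymp e^{-\psi(u)}/(g\sqrt k)$.*

*Proof.* Differentiation gives (2), $\psi''(0)=k(1-\rho)/2$ and $|\psi'''|\le\psi''$. Hence $ke^{-|u|}/4\le\psi''(u)\le ke^{|u|}/2$, which gives (a). Part (b) follows by integrating (2). The upper bound in (c) follows from convexity. For the lower bound, $\psi(u)\ge1$ implies $1/(kg)\lesssim g/(1+g)$, so $\psi$ increases by $O(1)$ on $[u,u+1/(kg)]$. $\square$

By (1) and convexity, $\Lambda_t(g)$ increases with $U$. For $\lambda>0$, let $u_t(\lambda)$ be the positive root of $\psi_t(u)=\lambda$, and put

$$g_t(\lambda)=e^{u_t(\lambda)}-1,\qquad \gamma(k,\lambda)=\sqrt{\lambda/k}+\lambda/k .$$

Note that $k\gamma^2/(1+\gamma)\asymp\lambda$. Since $\psi(\log(1+r))\asymp n$, there is $C_0\ge1$ such that

$$n\ge C_0\lambda\quad\Longrightarrow\quad g_t(\lambda)\le r\ \text{ and }\ g_t(\lambda)\asymp\gamma(k,\lambda).\tag{3}$$

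## 3 Mixtures of $g$-priors

Let $\pi$ be a probability measure on $(0,\infty)$ that does not depend on the design. The Bayes factor is

$$\mathrm{BF}_t=\int\Lambda_t(r\theta)\,\pi(d\theta),$$

and $\mathrm{BF}_t^W$ denotes the same integral over a set $W$. The main example in Wang (2017) is the Pearson type VI density

$$\pi(\theta)=\frac{\theta^\beta(1+\theta)^{-\alpha-\beta-2}}{B(\alpha+1,\beta+1)},\qquad\alpha,\beta>-1.\tag{4}$$

The priors called HGr1 and HGr3 there have $\beta=0$, while HGr2 has $\beta=-1/2$.

The next lemma is an instance of the invariance argument of Lai (1976) and Hendriksen et al. (2021).

**Lemma 2.** *Under $M_1$, for fixed $a_1,\dots,a_d$ and $W$, we have $P(\sup_m\mathrm{BF}^W_t\ge c)\le\pi(W)/c$.*

*Proof.* Consider independent normal cell effects with variance $\theta\sigma^2N/k$, which does not depend on $m$. The likelihood ratio of this model to $M_1$, based on the direction of the centered data vector, is $\Lambda_t(r\theta)$. The direction for $m$ replicates is a function of the direction for $m+1$ replicates. Thus $\mathrm{BF}^W_t$ is a nonnegative martingale in $m$ with mean $\pi(W)$, and Ville's inequality applies. $\square$

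## 4 Bayes factor consistency

Limits as $n\to\infty$ are taken over all designs. Thus $\mathrm{BF}_t\to0$ means that each positive threshold is exceeded by only finitely many designs.

### 4.1 Consistency over all designs

Define

$$I_d(\pi)=\int_{(0,e^{-e})}\Big(\log\frac1\theta\,\log\log\frac1\theta\Big)^d\,\pi(d\theta).$$

**Theorem 1.** *Let $\pi$ be any probability measure on $(0,\infty)$, and let $M_1$ be true.*

(a) *$\mathrm{BF}_t\to0$ in probability.*

(b) *If $I_d(\pi)<\infty$, then $\mathrm{BF}_t\to0$ almost surely.*

(c) *If $I_d(\pi)=\infty$, then $\limsup\mathrm{BF}_t=\infty$ almost surely.*

*Proof.* See Appendix C. $\square$

Part (a) is essentially the null half of Theorem 6 of Wang (2017), and is included for contrast. In case (c), the procedure is consistent along every prespecified sequence of designs. Yet, with probability one, an analyst who truncates the array in hindsight can report as much evidence against the true model as desired.

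For example, suppose that near zero $\pi$ has a density proportional to

$$\theta^{-1}\{\log(1/\theta)\}^{-d-1}\{\log\log(1/\theta)\}^{-s}.$$

Then (b) holds for $s>d+1$ and (c) holds for $s\le d+1$. A Cauchy prior on $\log\theta$ falls under (c) for every $d$. A density proportional to $\theta^{-1}\{\log(1/\theta)\}^{-5/2}$ near zero falls under (b) for one factor and under (c) for two.

Under the alternative there is no such dichotomy. Let $\delta_t$ be the average of $(\mu_{i_1\cdots i_d}-\bar\mu_t)^2/\sigma^2$ over the cells of $t$, where $\bar\mu_t$ is the average of their means.

**Theorem 2.** *If $\pi((0,\varepsilon))>0$ for all $\varepsilon>0$, and $\liminf\delta_t>0$, then $\mathrm{BF}_t\to\infty$ almost surely.*

*Proof.* Take $\sigma=1$ and fix $0<\delta<\liminf\delta_t$. We have $Q\sim\chi^2_k(n\delta_t)$ and $S\sim\chi^2_f$. For large $n$, Chernoff's bound gives $Q\ge k+n\delta/2$ and $S\le\{1+\delta/(2+\delta)\}f$ outside an event of probability $2e^{-\eta n}$. These probabilities are summable over designs, so almost surely $F\ge1+r\delta/4$ for all large $n$.

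Choose $\theta_1>0$ with $\pi([\theta_1,\delta/4])>0$. On this interval $v=\log(1+r\theta)\le U$, so convexity and Lemma 1(b) give $\log\Lambda_t(r\theta)\ge\psi(v)\gtrsim n$. $\square$

Among hyper-priors with zero in their support, $I_d(\pi)<\infty$ is therefore necessary and sufficient for almost sure consistency under both hypotheses. All the priors (4) satisfy it.

### 4.2 The probability of misleading evidence

Under $M_1$, let $\mathcal E(c)=P(\mathrm{BF}_t\ge c\text{ for some design }t)$. No bound is placed on the size of the design. Write $L=\log c$.

**Theorem 3.** *For every probability measure $\pi$ on $(0,\infty)$, we have $\mathcal E(c)\gtrsim(\log L)^d/c$ for all sufficiently large $c$.*

*Proof.* See Appendix D. $\square$

**Theorem 4.** *Under the prior (4), for all sufficiently large $c$,*

$$c\,\mathcal E(c)\asymp\begin{cases}L^{(d-1)(1-\beta)/2-\beta},&-1<\beta<0,\\[2pt] L^{(d-1)/2}\log L+(\log L)^{d+1},&\beta=0,\\[2pt] L^{(d-1)(1-\beta)/2}+(\log L)^d,&\beta>0.\end{cases}$$

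*Proof.* See Appendix E. $\square$

The order does not depend on $\alpha$. It matches the lower bound of Theorem 3 exactly when $\beta>0$ for one factor, and exactly when $\beta\ge1$ for two or more factors. Table 1 lists some cases.

| Prior | $d=1$ | $d=2$ | $d=3$ |
|---|---|---|---|
| HGr2 ($\beta=-1/2$) | $L^{1/2}$ | $L^{5/4}$ | $L^2$ |
| HGr1, HGr3 ($\beta=0$) | $(\log L)^2$ | $L^{1/2}\log L$ | $L\log L$ |
| $\beta\ge1$ | $\log L$ | $(\log L)^2$ | $(\log L)^3$ |

Table 1: Order of the factor $c\,\mathcal E(c)$ by which Ville's bound fails, with $L=\log c$.

**Remark 1.** The proofs also apply if $r=n/k$ is replaced by $m$. The Bayes factors of all designs then come from one random-effects prior, and they form a nonnegative martingale along every increasing sequence of designs. The failures in Theorem 1(c) and Theorem 3 are thus caused by the partial order, and not by a dependence of the prior on the design.

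## 5 Concluding remarks

Consistency in probability under $M_1$ does not distinguish between fixed hyper-priors on $g/r$. Looking at all designs together does, through the behavior of the hyper-prior at zero. By the criterion of Section 4.2, the prior (4) with $\beta=1$ has the optimal order for every number of factors, and it remains consistent under the alternatives of Theorem 2.

We have treated balanced layouts with normal errors and a fixed ordering of levels and replicates. The constants in Theorem 4 are not determined, so it does not rank priors at a particular threshold such as $c=10$. Arbitrary subsets of levels, and comparisons between two non-null models, are not covered.

## Appendix A: Lower bounds for crossing probabilities

In the appendices $M_1$ is true. By invariance we take the observations to be standard normal. Define

$$J_t(\lambda)=\{\theta:\ |\log(1+r\theta)-u_t(\lambda)|\le k^{-1/2}\}.$$

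**Lemma 3.** *Fix $K$ and let $\lambda$ be sufficiently large. Suppose that $g_t(\lambda)\le Kr$, $0<q\le\pi(J_t(\lambda))$ and $|\log(c/q)-\lambda|\le\lambda^{1/3}$. Put $\lambda^*=\log(c/q)+8$ and $A_t=\{U_t\ge u_t(\lambda^*)\}$. Then $g_t(\lambda^*)\asymp g_t(\lambda)$,*

$$A_t\subset\{\mathrm{BF}_t\ge c\},\qquad P(A_t)\asymp\frac{q}{c\,g_t(\lambda)\sqrt k}.$$

*Proof.* Write $u=u_t(\lambda)$, $g=g_t(\lambda)$ and $u^*=u_t(\lambda^*)$. Convexity gives $|u^*/u-1|\le|\lambda^*/\lambda-1|\lesssim\lambda^{-2/3}$. Also $u^2\le g^2/(1+g)\lesssim\lambda/k$. Hence $|u^*-u|\le\min(u/2,k^{-1/2})$, and $g_t(\lambda^*)\asymp g$.

On $A_t$, monotonicity in $U$, (1) and Lemma 1(a) give $\Lambda_t(r\theta)\ge e^{\lambda^*-8}=c/q$ for all $\theta\in J_t(\lambda)$. This proves the inclusion. The probability follows from Lemma 1(c). $\square$

The next lemma is a second moment argument in the manner of the double-sum method (Pickands, 1969). For designs $s$ and $t$, put $\Delta(s,t)=\max_{i\le d+1}|\log(s_i/t_i)|$.

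**Lemma 4.** *Fix $K$ and let $\lambda$ be sufficiently large. Let $\mathcal T$ be a set of at most $\lambda^K$ designs, and let $A_t=\{U_t\ge u_t(\lambda_t)\}$ and $\kappa_t=\min(k_t,\lambda)$. Suppose that each $t\in\mathcal T$ satisfies*

$$\lambda/K\le\lambda_t\le K\lambda,\qquad g_t(\lambda_t)\le Kr_t,\qquad k_t\ge\lambda^{2/3},$$

*and that $\Delta(s,t)\ge1/(K\kappa_t)$ for distinct $s,t\in\mathcal T$. Then $P(\bigcup A_t)\gtrsim\sum P(A_t)$.*

Distinct designs always have $\Delta(s,t)\ge1/(2\max_it_i)$. The separation condition therefore holds, for a suitable $K$, whenever $\max_it_i\lesssim\kappa_t$.

*Proof.* **Step 1: quadratic forms.** Write $g_t=g_t(\lambda_t)$ and $b_t=(1-\rho_t)g_t/(1+g_t)$. Lemma 1(b) and the hypotheses give

$$k_tb_t^2\asymp\kappa_t,\qquad 1-b_t\asymp(1+g_t)^{-1},\qquad1+g_t\lesssim\sqrt{k_t}.\tag{5}$$

Let $Y$ be the vector of the observations used by $s$ or $t$. Define the symmetric matrix $B_t$ by $Y'B_tY=b_tQ_t-\rho_tg_tS_t$, so that $A_t=\{Y'B_tY\ge0\}$. The eigenvalues of $I-B_t$ are $1-b_t$ with multiplicity $k_t$, $1+\rho_tg_t$ with multiplicity $f_t$, and 1. They lie in $(0,C]$, and $\det(I-B_t)=e^{2\lambda_t}$.

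Put $B=(B_s+B_t)/2$, $X=Y'BY/2$ and $H=\|B_s-B_t\|$, in the Frobenius norm. The function $\log\det$ is strongly concave on the matrices with spectrum in $(0,C]$. Hence $\log\det(I-B)\ge\lambda_s+\lambda_t+\eta H^2$. Let $E^*$ denote expectation under $Y\sim N(0,(I-B)^{-1})$. A change of measure gives

$$P(A_s\cap A_t)\le P(X\ge0)\le e^{-(\lambda_s+\lambda_t)/2-\eta H^2}\,E^*[e^{-X};X\ge0].\tag{6}$$

**Step 2: the last factor.** We claim that

$$E^*[e^{-X};X\ge0]\lesssim\frac{(1+H)^2}{g_t\sqrt{k_t}}.\tag{7}$$

Drop the subscript $t$. If $H>b\sqrt k/2$, then $g\sqrt k\lesssim(1+g)H$. Moreover $1+g\lesssim1+H$, because $g\ge1$ implies $1+g\lesssim\sqrt k\lesssim H$. So (7) follows from the trivial bound 1.

Now let $H\le b\sqrt k/2$. At most $k/4$ eigenvalues of $(B_s-B_t)/2$ are below $-H/\sqrt k$. By Weyl's inequality, at least $3k/4$ eigenvalues $\omega$ of $B$ satisfy $\omega\ge b-H/\sqrt k$. For these, (5) gives

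$$\frac{\omega}{1-\omega}\ge w:=\frac{b/2}{1-b+H/\sqrt k}\gtrsim\frac g{1+H}.$$

The characteristic function of $X$ under $E^*$ thus has modulus at most $(1+w^2z^2)^{-3k/16}$ at $z$. By Fourier inversion, the density of $X$ is at most $C/(w\sqrt k)$. This proves (7).

The same bound holds with $s$ in place of $t$. Taking the geometric mean, and using (6) and Lemma 1(c), we obtain

$$P(A_s\cap A_t)\lesssim\{P(A_s)P(A_t)\}^{1/2}e^{-\eta H^2}.\tag{8}$$

**Step 3: summation.** By symmetry, suppose that $t_i/s_i=e^{\Delta(s,t)}$ for some $i$. There are $n_t(m_t-1)$ ordered pairs of distinct observations that share a cell of $t$. At each such pair the entry of $B_t$ is at least $b_t(1/m_t-1/n_t)\ge b_t/(2m_t)$. For at least a fraction $1-e^{-\Delta}$ of the pairs, the first observation is not used by $s$, so the entry of $B_s$ is zero. Therefore

$$H^2\ge b_t^2N_t(1-e^{-\Delta})/8\gtrsim\min(\kappa_s,\kappa_t)\min(\Delta,1).$$

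Fix $t$. The designs $s$ with $\Delta\le1$ have $\kappa_s\asymp\kappa_t$, so at most $Cj^{d+1}$ of them have $\Delta\le j/\kappa_t$, for $j\ge1$. The other designs contribute at most $\lambda^K\exp(-\eta\lambda^{2/3})$ to $\sum_se^{-\eta H^2}$. This sum is therefore bounded.

By (8), $Z=\sum1_{A_t}$ satisfies $EZ^2\lesssim EZ$. Hence $P(Z>0)\ge(EZ)^2/EZ^2\gtrsim EZ$. $\square$

## Appendix B: Upper bounds on a block

A *block* is a set of designs $\mathcal B=\prod_{i=1}^{d+1}\{2^{j_i},\dots,2^{j_i+1}\}$ with all $j_i\ge1$. The quantities $a_i,m,N,k,n,r$ vary by bounded factors on a block. When attached to a block, they denote the values at its smallest design.

Given $\ell\ge1$, write $\gamma=\gamma(k,\ell)$, and call a design *regular* if

$$|Q/k-1|\le\gamma(k,\ell),\qquad|S/f-1|\le\gamma(f,\ell).$$

**Lemma 5.** *A block contains an irregular design with probability at most $Ce^{-\eta\ell}$. There are constants $C_1,C_2$ such that every regular design with $n\ge C_1\ell$ satisfies $|F-1|\lesssim\gamma$ and*

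$$\log\Lambda(g)\le C_2\min(\ell,k\gamma g)\quad(g>0),\tag{9}$$

$$\frac{d\log\Lambda(g)}{d\log g}\le-\frac{\min(k,\ell)}{32}\quad(g\ge C_2\gamma).\tag{10}$$

*Proof.* Let $Z_1=\sum Y$, $Z_2=\sum(Y^2-1)$ and $Z_3=\sum_{\rm cells}\{(\text{cell total})^2-m\}$, with sums over the design. Then

$$Q-k=Z_3/m+1-Z_1^2/n,\qquad S-f=Z_2-Z_3/m.\tag{11}$$

Each $Z_j$ is a martingale in each coordinate $t_i$, for the filtration generated by all observations whose $i$th index is at most $t_i$. As in Cairoli (1970), apply Doob's $L^2$ inequality once per coordinate. For the largest design $t^*$ of the block, this gives

$$E\max_{t\in\mathcal B}e^{zZ_j(t)}\le4^{d+1}Ee^{zZ_j(t^*)}.$$

The usual Chernoff bounds for normal and chi-squared variables, with (11), now give the first assertion.

We have $f\ge\max(k,n/2)$. So regularity and $n\ge C_1\ell$ give $S\ge f/2$ and $|x|\lesssim\gamma$, where $x=F-1$. By (1) and convexity, $\log\Lambda\le\psi(U^+)$ and $\log\Lambda\le g\psi'(U^+)$. Lemma 1(b) then gives (9).

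If $g\ge\max(\gamma,2x)$, then $e^{U-v}-1=(x-g)/(1+g)\le-g/\{2(1+g)\}$. By (2),

$$\frac{d\log\Lambda}{d\log g}=\frac{g}{1+g}\,\psi'(U-v)\le-\frac k8\Big(\frac g{1+g}\Big)^2,$$

which implies (10). $\square$

We next reduce a block to a grid of level vectors, by a stopping argument of Ottaviani's type.

**Lemma 6.** *Fix $K$, and let $W\subset(0,K\gamma/m]$. There is a set $\mathcal A$ of at most $C\prod_{i\le d}\min(a_i,\ell)$ level vectors such that, for all $c>0$,*

$$P\Big(\max_{t\in\mathcal B}\mathrm{BF}_t^W\ge c\Big)\le Ce^{-\eta\ell}+2^d\sum_{a\in\mathcal A}P\Big(\max_{m:\,(a,m)\in\mathcal B}\mathrm{BF}^W_{(a,m)}\ge c/C\Big).$$

*Proof.* Let $C_3$ be large. In direction $i\le d$, keep all the integers of the block if $2^{j_i}\le C_3\ell$. Otherwise keep $O(\ell)$ of them, including both endpoints, with gaps at most $2^{j_i}/\ell$. Let $\mathcal A$ be the product of these grids.

Suppose that $t'\ne t$ is obtained by rounding $a_i$ up to the grid. Then $k\ge C_3\ell-1$, so $\gamma\asymp\sqrt{\ell/k}$ is small, and $D=N'-N\le2k/\ell$. Condition on all observations whose $i$th index is at most $a_i$, and suppose that $t$ is regular. The new cells give

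$$Q'\ge Q+\chi^2_{D-1},\qquad S'=S+\chi^2_{D(m-1)},$$

with chi-squared variables independent of the past. By Chebyshev's inequality, with conditional probability at least $1/2$,

$$\frac{Q'}{k'}\ge\frac Qk-\frac{D\gamma+C\sqrt D}{k}\ge\frac Qk-\frac C{\sqrt{k\ell}}\quad\text{and likewise}\quad\frac{S'}{f'}\le\frac Sf+\frac C{\sqrt{f\ell}}.$$

On this event $F'\ge F-C/\sqrt{k\ell}$.

By (1) and (2), $\log\Lambda(g)=kG(\rho,g,F-1)$, where

$$G(\rho,g,x)=\frac12\int_{(x-g)/(1+g)}^{x}\frac{(1-\rho)y}{(1+\rho y)(1+y)}\,dy$$

increases with $x$. For $|x|,g\le C\gamma\le1/4$, we have $|G|+|\partial_\rho G|\lesssim\gamma^2$ and $|\partial_xG|+|\partial_gG|\lesssim\gamma$. Also $|\rho'-\rho|\lesssim1/k$, and $|r'\theta-r\theta|\lesssim\gamma/k$ on $W$. Hence, on the event above and for all $\theta\in W$,

$$\log\Lambda_{t'}(r'\theta)-\log\Lambda_t(r\theta)\ge-C\{D\gamma^2+\gamma^2+k\gamma/\sqrt{k\ell}\}\ge-C.$$

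Now let $\mathcal B_i$ consist of the designs in $\mathcal B$ whose first $i$ coordinates lie on the grids. Stop at the first value of $a_i$ for which some regular $t\in\mathcal B_{i-1}$ has $\mathrm{BF}^W_t\ge c$. Select the first such $t$ in a fixed order, and apply the preceding estimate. This gives

$$P\big(\max\nolimits_{\mathcal B_{i-1}}\mathrm{BF}^W_t\ge c\big)\le Ce^{-\eta\ell}+2P\big(\max\nolimits_{\mathcal B_i}\mathrm{BF}^W_t\ge c/C\big).$$

Iterating over $i=1,\dots,d$ and taking a union bound completes the proof. $\square$

## Appendix C: Proof of Theorem 1

### Parts (a) and (b)

For each block take $\ell=K\log\log n$, with $K$ so large that $\sum_{\mathcal B}e^{-\eta\ell}<\infty$. We may ignore finitely many blocks. By Lemma 5, almost surely all large designs are regular. Define $W_{\mathcal B}=[\theta_-,\theta_+]$ by

$$\theta_-=\frac{\varepsilon\min(\gamma,1)}m,\qquad\theta_+=\begin{cases}K'\gamma/m,&k\ge\ell,\\ e^{K'\ell}/m,&k<\ell,\end{cases}$$

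where $\varepsilon$ is small and $K'$ is large. Then

$$n^{-1}\lesssim\theta_-\le\theta_+\lesssim(\log n)^Cn^{-1/2}.\tag{12}$$

By (9) and (10), regular designs have $\Lambda_t(r\theta)\le e^{-\ell}$ for $\theta>\theta_+$. This part of $\mathrm{BF}_t$ therefore tends to zero almost surely. The remaining part has mean $\pi((0,\theta_+])\to0$, which proves (a).

Suppose now that $I_d(\pi)<\infty$. For $\theta<\theta_-$, (9) gives $\Lambda_t(r\theta)\le e^{C\varepsilon\ell}\le(\log n)^{1/2}$. Markov's inequality and (12) give $\pi((0,\theta_-))\lesssim(\log n)^{-d}$. So this part also tends to zero almost surely.

For the part over $W_{\mathcal B}$ we use Lemmas 6 and 2 if $k\ge\ell$. If $k<\ell$, we apply Lemma 2 to each of the $O(\ell)$ level vectors of the block. In both cases, for every $c>0$,

$$P\big(\max\nolimits_{\mathcal B}\mathrm{BF}_t^{W_{\mathcal B}}\ge c\big)\lesssim e^{-\eta\ell}+\ell^d\pi(W_{\mathcal B})/c .$$

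It remains to show that $\sum_{\mathcal B}\ell^d\pi(W_{\mathcal B})<\infty$.

By (12), only finitely many $W_{\mathcal B}$ meet $[e^{-e},\infty)$. Take $\theta<e^{-e}$ and put $j=\log(1/\theta)$. If $\theta\in W_{\mathcal B}$, then $\log n\asymp j$ and $\ell\asymp\log j$. If also $k\ge\ell$, then $m\sqrt k\asymp\sqrt{\log j}/\theta$, which allows $O(j^d)$ blocks. If $k<\ell$, there are $O((\log\log j)^d)$ choices for the level ranges and $O(\log j)$ choices for the range of $m$. Thus

$$\sum_{\mathcal B:\ \theta\in W_{\mathcal B}}\ell^d\lesssim(j\log j)^d .$$

Integrating against $\pi$ and applying the Borel–Cantelli lemma proves (b).

### Part (c)

It suffices to show, for each fixed $c>1$, that almost surely $\mathrm{BF}_t\ge c$ for infinitely many designs.

**Step 1: choice of designs.** Let $\Theta_j=(e^{-j-1},e^{-j}]$ and $p_j=\min\{\pi(\Theta_j),j^{-d}\}$. Since $I_d(\pi)=\infty$, we have $\sum p_j(j\log j)^d=\infty$. The series still diverges if we keep only large $j$ with $p_j\ge j^{-d-2}$, in a suitable residue class modulo a large integer. For these $j$, let $\pi_j\le\pi$ be a measure on $\Theta_j$ of mass $p_j$, and put

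$$\lambda_j=\log(c/p_j)\in[d\log j,(d+3)\log j].$$

Consider the designs whose coordinates all have the form $\lfloor e^{l/\lambda_j}\rfloor$ with $l$ an integer, and which satisfy $j/(2d)\le\log a_i\le j/d$. They have $\asymp(j\lambda_j)^d$ level vectors. Put $q_t=\pi_j(J_t(\lambda_j))$. By (3), $q_t>0$ implies

$$m\sqrt k\asymp e^j\sqrt{\log j}.\tag{13}$$

All coordinates of such a design lie in $[e^{\eta j},e^j]$. The bound $|\psi'''|\le\psi''$ then gives

$$\sqrt k\,u_t(\lambda)=2\sqrt\lambda+O(e^{-\eta j})\qquad\text{for }\lambda\asymp\lambda_j.\tag{14}$$

The condition $\theta\in J_t(\lambda_j)$ thus reads $|\theta m\sqrt k-2\sqrt{\lambda_j}+o(1)|\le1$. For each $\theta\in\Theta_j$ and each level vector, it holds for $\asymp\sqrt{\lambda_j}$ grid values of $m$. Hence $\sum_tq_t\asymp p_j\sqrt{\lambda_j}(j\lambda_j)^d$.

By (13), only $O(\lambda_j(j\lambda_j)^d)$ designs have $q_t>0$. So the same estimate holds for the sum over $\mathcal T_j=\{t:q_t\ge p_j/\lambda_j\}$, and

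$$\sum_j\sum_{t\in\mathcal T_j}q_t/\sqrt{\lambda_j}=\infty.\tag{15}$$

For $t\in\mathcal T_j$, Lemma 3 shows that $\mathrm{BF}_t\ge c$ whenever $U_t\ge u_t(\lambda_t^*)$, where $\lambda_t^*=\log(c/q_t)+8$.

**Step 2: independence.** Let $e_l=\lceil\exp(l\log^2l)\rceil$, and divide the large designs into regions $\prod_i(e_{l_i},e_{l_i+1}]$. For $t$ in such a region, delete the first $e_{l_i-1}$ indices in each direction $i$. What remains is a design $\tilde t$ in a shifted array. Denote its logarithmic $F$ statistic by $\tilde U_t$, and put

$$\tilde A_t=\{\tilde U_t\ge u_{\tilde t}(\lambda_t^*+1)\}.$$

For $t\in\mathcal T_j$ we have $\tilde t_i/t_i\ge1-e^{-\eta\log^2j}$, so (14) also holds for $\tilde t$. Lemma 1(c) gives $P(\tilde A_t)\asymp q_t/\sqrt{\lambda_j}$.

Within one region, all the relevant $\lambda_j$ have a common order $\lambda$, and the region has $\Delta$-diameter $O(\lambda^2)$. Designs from one $\mathcal T_j$ are at distance $\gtrsim1/\lambda$ from each other. Designs from different $\mathcal T_j$ are at distance at least 1, by (13) and the choice of modulus. The region therefore contains at most $\lambda^C$ of these designs. Passing from $t$ to $\tilde t$ only increases distances.

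By Lemma 4, the union of the $\tilde A_t$ in a region has probability $\gtrsim\sum P(\tilde A_t)$. Regions whose vectors $(l_i)$ agree modulo 2 use disjoint observations. By (15), the probabilities have a divergent sum over one such class. The second Borel–Cantelli lemma shows that infinitely many $\tilde A_t$ occur almost surely.

**Step 3: restoring the deleted observations.** Put $\xi_t=Z_3/(m\sqrt N)$, and define $\tilde\xi_t$ in the same way from $\tilde t$. Recall that $k,m\gtrsim e^{\eta j}$ and $\operatorname{Var}(S/f)=2/f$. By (11) and Chebyshev's inequality, $|\sqrt k\,U_t-\xi_t|\le e^{-\eta j}$ outside an event of probability $O(e^{-\eta j})$. The same is true for $\tilde t$. A direct calculation gives

$$E(\xi_t-\tilde\xi_t)^2=4\Big\{1-\frac{\tilde m}m\Big(\frac{\tilde N}N\Big)^{1/2}\Big\}\lesssim e^{-\eta\log^2j}.$$

Since $|\mathcal T_j|\lesssim j^{d+1}$, almost surely $|\sqrt k\,U_t-\tilde k^{1/2}\tilde U_t|\le1/j$ for all $t\in\mathcal T_j$ and all large $j$. Also $\sqrt{\lambda_t^*+1}-\sqrt{\lambda_t^*}\asymp(\log j)^{-1/2}$. By (14), $\tilde A_t$ then implies $U_t\ge u_t(\lambda_t^*)$, and hence $\mathrm{BF}_t\ge c$. $\square$

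## Appendix D: Proof of Theorem 3

Let $\pi_0$ be the restriction of $\pi$ to a compact subinterval of $(0,\infty)$ with positive mass. Consider the designs with $a_2,\dots,a_d,m\le L^{1/(4d)}$. Put $M=a_2\cdots a_dm\le L^{1/4}$ and $q_t=\pi_0(J_t(L))$.

If $q_t>0$, then $g_t(L)\lesssim r$. Lemma 1(b) then gives $n\gtrsim L$, so $k\gtrsim L^{3/4}$. It follows that $g_t(L)\asymp r$, $n\asymp L$ and $g_t(L)\sqrt k\asymp\sqrt{Lm}$.

Fix $a_2,\dots,a_d,m$, and fix $\theta$ in the chosen interval. The function

$$a_1\mapsto\psi_t(\log(1+r\theta))=\frac{n-1}2\log\Big(1+\frac{\theta n}{n-1}\Big)-\frac k2\log(1+r\theta)$$

is of order $n=a_1M$, and its increments are $O(M)$. It therefore lies within $\eta\sqrt{Lm}$ of $L$ for $\gtrsim\sqrt{Lm}/M$ values of $a_1$. For these values $\sqrt{Lm}\asymp L/\sqrt k$, and $\psi'\asymp L$ near $\log(1+r\theta)$. Hence $\theta\in J_t(L)$ if $\eta$ is small. Integrating over $\theta$ gives

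$$\sum_t\frac{q_t}{g_t(L)\sqrt k}\gtrsim\sum_{a_2,\dots,a_d,m}\frac1M\asymp(\log L)^d .$$

Only $O(L(\log L)^d)$ designs have $q_t>0$, so those with $q_t<1/L$ contribute $o(1)$ to the left side. The others satisfy the conditions of Lemma 3 with $\lambda=L$, and they have $\max_it_i\lesssim\min(k,L)$. Lemmas 3 and 4 now give the result. $\square$

## Appendix E: Proof of Theorem 4

We begin with a single design.

**Lemma 7.** *Under the prior (4) there is $k_0$ such that the following hold for fixed $K$, for $k\ge k_0$ and for large $c$.*

(a) *Let $C_0L\le n\le L^K$ and $\theta_t=\gamma(k,L)/m$. Then Lemma 3 applies with $\lambda=L$ and $q=\pi(J_t(L))$, and*

$$P(A_t)\asymp P(\mathrm{BF}_t\ge c)\asymp\theta_t^{\beta+1}/(cL).$$

(b) *If $n\le KL$, then $P(\mathrm{BF}_t\ge c)\lesssim e^{-2(\alpha+1)L/n}/(cn)$.*

*Proof.* Let $p(v)=e^v\pi(\theta)/r$ be the prior density of $v=\log(1+r\theta)$. Then $|(\log p)'(v)|\lesssim1/\min(v,1)$, and $p(v)\asymp r^{-\beta-1}v^\beta$ on $(0,1]$. We claim that

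$$h(u):=\int_0^\infty\varphi(u-v)p(v)\,dv\lesssim p(u)\qquad\text{for }u\ge k^{-1/2}.\tag{16}$$

Put $w=\min(u,1)/2$. For $v\ge w$ we have $p(v)\le p(u)e^{C\sqrt k|u-v|}$. By Lemma 1(a), this range contributes at most

$$Cp(u)\int\sqrt k\exp\{-\eta k\min(y^2,|y|)+C\sqrt k|y|\}\,dy\lesssim p(u),$$

provided that $k_0$ is large. The contribution of $(0,w)$ is at most a constant times that of $(w,2w)$. Indeed, these intervals have comparable prior masses, and $\varphi(u-v)$ increases in $v$ on $(0,u)$. This proves (16).

By (1), $\mathrm{BF}_t=h(U)/\varphi(U)$. This is continuous and increasing in $U$, and at most $e^{\psi(U^+)}$. If the event $\{\mathrm{BF}_t\ge c\}$ is nonempty, it therefore equals $\{U\ge u\}$, where $u\ge u_t(L)\ge2/\sqrt k$ and $c\varphi(u)=h(u)$. Write $e^u-1=g=r\theta$. By Lemma 1(c), (16) and (2),

$$P(\mathrm{BF}_t\ge c)\lesssim\frac{p(u)}{c\psi'(u)}\asymp\frac{(1+1/g)(1+\theta)\pi(\theta)}{cn}.\tag{17}$$

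In case (b), $L\le\psi(u)\le(n/2)\log(1+2\theta)$. Thus $1+2\theta\ge e^{2L/n}$ and $g\ge\theta\gtrsim1$, and (17) gives the assertion.

In case (a), put $\gamma=\gamma(k,L)$. By (3),

$$q\asymp p(u_t(L))/\sqrt k\asymp(1+\gamma)\theta_t^\beta/(m\sqrt k),$$

so $\log(1/q)=O(\log L)$. Lemma 3 gives

$$P(A_t)\asymp\frac{(1+1/\gamma)\theta_t^\beta}{cn}\asymp\frac{\theta_t^{\beta+1}}{cL}.$$

It also gives $u\le u_t(\lambda^*)$, so $g\asymp\gamma$ in (17). This is the matching upper bound. $\square$

Put $s_\beta=\sum_{1\le m\le L}m^{-\beta-1}$. Its order is $L^{-\beta}$, $\log L$ or 1 according as $\beta<0$, $\beta=0$ or $\beta>0$.

**Lower bound.** Apply Lemmas 7(a) and 4 to the designs with $C_0L\le a_i\le2C_0L$ and $m\le L$. These have $\theta_t\asymp L^{(1-d)/2}/m$, so

$$c\,\mathcal E(c)\gtrsim L^{(d-1)(1-\beta)/2}s_\beta .$$

Together with Theorem 3, this covers every case except $d=1$, $\beta=0$. In that case use the designs with $L^{3/4}\le a_1\le L$ and $L^{1/3}\le m\le L^{1/2}$. These have $\theta_t\asymp L/n$, and the same lemmas give $c\,\mathcal E(c)\gtrsim\sum1/(a_1m)\asymp(\log L)^2$.

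**Upper bound.** Increase $k_0$ so that $k_0\ge32(\beta+2)$. For each block put $\ell=K_1(L+\log\log n)$, with $K_1$ so large that $\sum_{\mathcal B}e^{-\eta\ell}\lesssim1/c$. Choose $K_2$ so that $n\ge K_2L$ implies $n\ge\max(C_0L,C_1\ell)$.

The blocks with $k<k_0$ involve finitely many level vectors. By Lemma 2 they contribute $O(1/c)$.

Among the other blocks, consider those with $n<K_2L$. Each has $O(n)$ designs, and each dyadic value of $n$ belongs to $O((\log L)^d)$ blocks. By Lemma 7(b) they contribute $O((\log L)^d/c)$.

For each remaining block put $\bar\theta=K'\gamma(k,\ell)/m$ and $W=(0,\bar\theta]$, with $K'$ large. For a regular design, (10) shows that $\theta^{\beta+2}\Lambda_t(r\theta)$ decreases on $[\bar\theta/2,\infty)$. The function $\theta^{-\beta}\pi(\theta)$ also decreases. Hence the integral of $\Lambda_t(r\theta)\pi(\theta)$ over $(\bar\theta,\infty)$ is at most its integral over $[\bar\theta/2,\bar\theta]$, and $\mathrm{BF}_t\le2\,\mathrm{BF}^W_t$.

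We may therefore apply Lemma 6. By Lemma 2, each level vector of the grid contributes at most $C\bar\theta^{\beta+1}/c$.

Suppose first that $n>L^{K_3}$, with $K_3$ large. Then $\ell\lesssim n^{1/K_3}$ and $\bar\theta\lesssim\sqrt{\ell/n}$. The grid of such a block contributes $O(n^{-(\beta+1)/4}/c)$, and the sum over these blocks is $O(1/c)$.

If $n\le L^{K_3}$, then $\ell\asymp L$. Lemma 7(a) and a union bound over $m$ give a second bound $Cm\bar\theta^{\beta+1}/(cL)$ for each level vector. The grids of these blocks thus contribute at most $C\Sigma/c$, where

$$\Sigma=\sum\Big\{\frac{\gamma(N,L)}m\Big\}^{\beta+1}\min\Big(\frac mL,1\Big)\prod_{i=1}^d\min(a_i,L).$$

Here $a_1,\dots,a_d,m$ run over the powers of two with $Nm\ge L$.

The part of $\Sigma$ with $N\ge L$ is at most

$$CL^{(\beta-1)/2}\Big\{\sum_m\frac{\min(m,L)}{m^{\beta+1}}\Big\}\Big\{\sum_{a:\,N\ge L}N^{-(\beta+1)/2}\prod_i\min(a_i,L)\Big\}.$$

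The first sum is $O(s_\beta)$. For $\beta<1$ the second is $O(L^{d(1-\beta)/2})$, by summing each coordinate separately. For $\beta\ge1$ it is $O(L^{(1-\beta)/2}(\log L)^d)$, because $N^{-(\beta+1)/2}\le L^{(1-\beta)/2}/N$. So this part is $O(L^{(d-1)(1-\beta)/2}s_\beta)$ for $\beta<1$, and $O((\log L)^d)$ for $\beta\ge1$.

For $N<L$ the summand has order $(L/n)^\beta\min(1,L/m)$. Its sum over $m\ge L/N$ is $O(N^{-\beta})$, $O(\log L)$ or $O(1)$ according as $\beta<0$, $\beta=0$ or $\beta>0$. Summing over the levels gives, respectively,

$$O\big(L^{-\beta}(\log L)^{d-1}\big),\qquad O\big((\log L)^{d+1}\big),\qquad O\big((\log L)^d\big).$$

Every contribution is within the order stated in the theorem. $\square$
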